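# Generic Identifiability of Undirected Dynamical Networks on Locally Tree-Like Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes of an undirected network of single integrators must be excited and measured to identify its state matrix from the exact transfer matrix, for almost all weights. We consider locally tree-like expanders with degrees between $3$ and $\Delta$, in which the measured nodes are far from each other and from short cycles. We prove that $\lfloor\Delta/2\rfloor+1$ measured nodes, one of which is excited, leave only finitely many state matrices, whatever the size of the network. For regular graphs this number is optimal. One more measured node determines both the weights and the graph, up to relabeling, among all networks with the same number of nodes and at most as many edges. The results apply, with probability tending to one, to random regular graphs of every fixed degree $d\geq3$. On these graphs the zero forcing condition requires a positive fraction of all nodes.

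## I. Introduction

Resistive-capacitive circuits, consensus protocols and systems of coupled spins can all be described by a symmetric matrix whose zero pattern is a graph. Usually only a few nodes of such a network are accessible. It is therefore important to know how many nodes are needed to recover the matrix.

For directed networks of transfer functions, this number grows with the network. Path conditions for generic identifiability are available [3], but every node has to be excited or measured [4]. Symmetric couplings allow for less instrumentation, as has been shown for polynomial models in [5].

The closest earlier work is that of van Waarde, Tesi and Camlibel [1]. They prove that a symmetric state matrix with positive edge weights is identifiable if the nodes that are both excited and measured form a zero forcing set. Burgarth and Maruyama [2] found the same condition for spin networks. Blåsten *et al.* [6] recover the graph itself from spectral data, under a metric "two-points condition". These results hold for all weights. However, a zero forcing set in a bounded-degree expander contains a positive fraction of the nodes. In contrast, a parameter count only shows that a $d$-regular network needs more than $d/2$ nodes.

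In this paper we show that, for almost all weights, the parameter count gives the right answer on a large class of graphs. The class consists of the expanders with degrees between $3$ and $\Delta$ in which short cycles and instrumented nodes are far apart. The required distance depends only on $\Delta$ and the expansion. Our main result is that $\lfloor\Delta/2\rfloor+1$ measured nodes, one of them excited, determine the state matrix up to finitely many possibilities (Theorem 11). Our second result is that one further node gives uniqueness up to relabeling, even among networks of the same order with a different graph and no more edges (Theorem 13). Both results apply to almost all regular graphs of fixed degree at least three.

The idea is to cut the network into small trees and to read each edge from the modes of a tree at one of its ends. To reach the parameter count, each tree must be responsible for only about half of its edges. We arrange this by letting distant trees reuse the same eigenvalues, and by tuning a small part of the network as a bank of filters.

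Two of our techniques have models elsewhere. The use of disjoint connected dominating sets follows [11]. The passage from finiteness to uniqueness is modeled on arguments in rigidity theory [7]–[9]; see [10] for the rigidity of expanders.

Section II contains the preliminaries and Section III the problem statement. The main result is proved in Section IV. Section V treats uniqueness of the weights and the graph, and Section VI concludes.

## II. Preliminaries

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $e_i$ for the $i$-th unit vector. The principal submatrix of $X$ on an index set $U$ is denoted by $X[U]$.

### A. Graph theory

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes. For $A\subseteq V$, let $E(A)$ be the set of edges inside $A$ and $\partial A$ the set of edges leaving $A$. We call $G$ an *$h$-expander* if $|\partial A|\geq h|A|$ whenever $|A|\leq n/2$. For $W\subseteq V$, we call $(G,W)$ *$g$-sparse* if

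$$|E(A)|+|A\cap W|\leq|A|\qquad\text{whenever }|A|\leq g .$$

This means that a connected subgraph with at most $g$ nodes contains at most one cycle, at most one node of $W$, and not both. It holds, for example, if $G$ has girth greater than $g$ and the nodes of $W$ have pairwise distance at least $g$.

A connected graph with maximum degree at most $\Delta$ and at least $L$ nodes can be *split* into connected sets of between $L$ and $\Delta L$ nodes. Indeed, root a spanning tree at a leaf. While more than $\Delta L$ nodes remain, cut off a minimal subtree of descendants with at least $L$ nodes. Such a subtree has at most $(\Delta-1)L$ nodes.

Let $\mathcal S(G)$ be the space of all $X\in\mathbb S^n$ with $X_{ij}=0$ for distinct nonadjacent $i,j$. As in [1], $\mathcal Q_p(G)$ is the subset on which $X_{ij}>0$ for all edges. The diagonal is free. We call $X\in\mathcal S(G)$ *generic* if its $n+|E|$ free entries are algebraically independent over $\mathbb Q$. Almost all matrices are generic. We call $X$ *nondegenerate* if its eigenvalues are simple and its eigenvectors have no zero entries.

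We need two known results.

**Lemma 1** ([12]). *If $G$ is connected, every set of $n$ distinct real numbers is the spectrum of a nondegenerate matrix in $\mathcal S(G)$.*

Nondegeneracy says that every $e_i$ is a cyclic vector. Hence generic matrices on a connected graph are nondegenerate.

**Lemma 2** ([13], [14]). *Let $c\geq1$. Suppose that a symmetric conflict relation is given on the edges of a $4c$-edge-connected multigraph, and that each edge conflicts with at most $c$ others. Then some spanning tree contains no two conflicting edges.*

*Proof.* Let $\eta$ denote topological connectivity plus two. By [13, Theorem 4.5], a matroid has a base in a simplicial complex provided that, for every set $S$, the value of $\eta$ on the restriction of the complex to $S$ is at least the rank of the contraction of the matroid to $S$. For the complex of conflict-free sets, $\eta\geq|S|/(2c)$ [13], [14]. If deleting $S$ leaves $p\geq2$ components, then $|S|\geq2cp$, while the rank in question is $p-1$. ∎

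We also use the local lemma [15]. It states that finitely many events of probability at most $p$, each mutually independent of all but at most $b\geq1$ others, can be avoided simultaneously if $4pb\leq1$.

### B. Dynamical networks

Given input nodes $V_I$ and output nodes $V_O$, consider

$$\dot x(t)=Xx(t)+Mu(t),\qquad y(t)=Nx(t).$$

Here $X\in\mathcal Q_p(G)$, and the columns of $M$ and $N^\top$ are the unit vectors indexed by $V_I$ and $V_O$, respectively. The transfer matrix is $N(sI-X)^{-1}M$.

We call the nodes of $W:=V_I\cup V_O$ *ports*. Let $P$ have the columns $e_w$, $w\in W$, and put

$$T_W(X):=P^\top(sI-X)^{-1}P,\qquad \phi_i(s):=P^\top(sI-X)^{-1}e_i .$$

**Observation 1.** Suppose that $w\in V_I\cap V_O$ and that $X$ is nondegenerate. If $\bar X\in\mathbb S^n$ has the same transfer matrix as $X$, then $T_W(\bar X)=T_W(X)$. Indeed, the $(w,w)$ entry has $n$ distinct poles, so the two spectra coincide. For each unit eigenvector $\psi$, the residues give $\psi(w)^2\neq0$ and $\psi(w)\psi(i)$ for $i\in W$. These determine $\psi(i)\psi(j)$ for all $i,j\in W$.

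### C. Network identifiability

**Definition 1.** The triple $(G;V_I;V_O)$ is *generically locally identifiable* if, for every generic $X\in\mathcal Q_p(G)$, only finitely many matrices in $\mathcal Q_p(G)$ have the same transfer matrix as $X$. It is *generically identifiable* if $X$ is the only such matrix.

The derivative of $T_W$ at $X$ in the direction $Y$ is $\sum_{i,j}Y_{ij}\phi_i\phi_j^\top$. We will need to differentiate along a few pairs that are not edges as well.

**Definition 2.** Let $H\supseteq G$ be a graph on $V$. We say that $H$ is *independent over $G$*, for the ports $W$, if there is an $X\in\mathcal S(G)$ such that

$$Y\in\mathcal S(H),\quad \sum_{i,j}Y_{ij}\phi_i\phi_j^\top=0\quad\Longrightarrow\quad Y=0. \tag{1}$$

If this holds for $H=G$, we call $G$ *independent*.

Condition (1) is a polynomial rank condition on $X$. If it holds for one $X$, it holds for every generic $X$. It is also preserved when ports are added.

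**Lemma 3.** *Let $G$ be connected and independent, and let $X\in\mathcal S(G)$ be generic. Let $\bar G$ be a graph on $V$ with at most $|E|$ edges. Then only finitely many $\bar X\in\mathcal S(\bar G)$ satisfy $T_W(\bar X)=T_W(X)$. For each of them there is a diffeomorphism*

$$X'\mapsto Q(X')X'Q(X')^\top \tag{2}$$

*from a connected neighborhood of $X$ in $\mathcal S(G)$ onto a neighborhood of $\bar X$ in $\mathcal S(\bar G)$ that takes $X$ to $\bar X$. Here $Q$ is smooth and orthogonal, and $Qe_w=e_w$ for $w\in W$.*

*Proof.* Let $\mu(X):=(P^\top X^jP)_{0\leq j\leq2n}$. These Markov parameters determine $T_W(X)$. By independence, $\mu(X)$ has transcendence degree $n+|E|$ over $\mathbb Q$. Since $\mu(\bar X)=\mu(X)$, the graph $\bar G$ has exactly $|E|$ edges, $\bar X$ is generic, and the derivative of $\mu$ on $\mathcal S(\bar G)$ is injective at $\bar X$. The solutions $\bar X$ therefore form an algebraic set of isolated points, which is finite.

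The images of $\mathcal S(G)$ and $\mathcal S(\bar G)$ under $\mu$ have the same Zariski closure, namely the smallest variety over $\mathbb Q$ that contains $\mu(X)$. By minimality, $\mu(X)$ is a smooth point of it. Both maps are thus local diffeomorphisms onto its real points. Composing one with the inverse of the other gives a local diffeomorphism $X'\mapsto\bar X'$ that preserves $T_W$.

The pair $(X',P)$ is controllable near $X$, and the controllability matrices of $X'$ and $\bar X'$ have the same Gram matrix. The orthogonal matrix that maps the first to the second is the required $Q(X')$. ∎

## III. Problem statement

Counting parameters gives a necessary condition for identifiability.

**Lemma 4.** *If $(G;V_I;V_O)$ is generically locally identifiable and has $k$ ports, then $|E|\leq kn-k(k+1)/2$. In particular, $k\geq\lfloor d/2\rfloor+1$ if $G$ is $d$-regular with $d\geq1$.*

*Proof.* The transfer matrix is a function of the $n$ eigenvalues of $X$ and of $k$ rows of an orthogonal matrix of eigenvectors. These data have dimension $n+kn-k(k+1)/2$. If $n+|E|$ is larger, the fiber through a generic $X$ has positive dimension by the constant rank theorem. ∎

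The sufficient condition of [1] is that $V_I\cap V_O$ is a zero forcing set. Color this set black, and repeatedly color a white node black if it is the only white neighbor of some black node. The condition is that all nodes become black.

The number of black nodes with a white neighbor never increases in this process. Considering the moment at which $\lfloor n/2\rfloor$ nodes are black, we see that a zero forcing set in an $h$-expander of maximum degree $\Delta$ has at least $h\lfloor n/2\rfloor/\Delta$ nodes. So the necessary number of nodes is a constant, while the sufficient number is linear in $n$.

**Problem 1.** Find graph-theoretic conditions, satisfied by almost all regular graphs, under which the number of ports in Lemma 4 is sufficient.

## IV. Main results

We first study the attachment of trees to an independent graph. From this we derive a coloring condition for independence, and then we verify that condition for expanders. Since (1) has to be checked at only one matrix of $\mathcal S(G)$, we are free to choose special weights, including zero and negative ones.

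### A. Attaching trees

Let $C$ be a tree with root $\rho$. For $J\in\mathcal S(C)$, put $f_j(s):=e_j^\top(sI-J)^{-1}e_\rho$. Let $[\rho,j]$ be the set of nodes on the path from $\rho$ to $j$. If $J$ has diagonal entries $d_u$ and all edge weights equal to $\delta$, then

$$\delta^{-\operatorname{dist}(\rho,j)}f_j(s)\longrightarrow\prod_{u\in[\rho,j]}\frac1{s-d_u}\qquad(\delta\to0). \tag{3}$$

**Lemma 5.** *For almost all $J\in\mathcal S(C)$, the functions $f_\rho$, $f_j^2$ (for nodes $j$) and $f_if_j$ (for edges $ij$) are linearly independent. In particular, a tree with one port is independent.*

*Proof.* It suffices to consider the limits (3) with distinct $d_u$. For a leaf $j\neq\rho$ with parent $i$, only $f_j^2$ and $f_if_j$ have a pole at $d_j$, of order two and one, respectively. Their coefficients in a linear relation therefore vanish. Removing leaves in turn, we are left with $f_\rho$ and $f_\rho^2$, which are independent. ∎

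Now let $H\supseteq G$ and $|W|=k$. Suppose that $V$ is partitioned into a set $V_0\supseteq W$ and further sets $C$. Each part induces the same graph in $G$ as in $H$. This graph is called $G_0$ for $V_0$, and it is a tree for each $C$. For each $C$ choose a *feed edge* $\rho_Cr_C$ of $G$, with root $\rho_C\in C$ and $r_C\in V_0$. All other edges of $H$ between different parts are called *links*.

Choose $X_0\in\mathcal S(G_0)$, nondegenerate matrices $J_C\in\mathcal S(C)$, and gains $c_C\neq0$. We require the spectrum of $J_C$ to be disjoint from that of $X_0$ and from those of the trees linked to $C$. For $j\in V_0$, let $\varphi_j$ be the vector $\phi_j$ computed from $X_0$. For $j\in C$, put

$$\varphi_j:=c_Cf_j\,\varphi_{r_C}.$$

We consider vectors that have one block in $\mathbb R^k$ for each pair $(C,\lambda)$, where $\lambda$ is an eigenvalue of $J_C$ with unit eigenvector $\psi_\lambda$.

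- The *feed vector* of $(C,\lambda)$ has the block $\varphi_{r_C}(\lambda)$ at $(C,\lambda)$.
- The *link vector* of a link $ij$ with $i\in C$ has the block $\psi_\lambda(i)\varphi_j(\lambda)$ at every $(C,\lambda)$. If $j$ also lies in a tree, the same rule applies there with $i$ and $j$ exchanged.

All other blocks are zero.

**Lemma 6.** *Suppose that $G_0$ is independent and that, for some choice of the parameters, the feed and link vectors are linearly independent. Then $H$ is independent over $G$.*

*Proof.* After a small perturbation we may assume that the spectra of $X_0$ and of all $J_C$ are pairwise disjoint, that $X_0$ satisfies (1) for $G_0$, and that Lemma 5 applies to each $J_C$.

Let $X$ have the diagonal blocks $X_0$ and $J_C$, weight $\varepsilon c_C$ on each feed edge, and weight zero on the links. As $\varepsilon\to0$, we have $\phi_j\to\varphi_j$ on $V_0$ and $\phi_j/\varepsilon\to\varphi_j$ elsewhere. It therefore suffices to prove (1) with $\varphi$ in place of $\phi$.

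Suppose that $\sum_{i,j}Y_{ij}\varphi_i\varphi_j^\top=0$ with $Y\in\mathcal S(H)$. Fix $C$ and write $\theta=\varphi_{r_C}$. The terms involving a node of $C$ add up to $\theta\zeta^\top+\zeta\theta^\top$, where

$$\zeta=q\theta+c_C\sum_{\substack{ij\text{ link}\\ i\in C}}Y_{ij}f_i\varphi_j,\qquad
q=c_CY_{\rho_Cr_C}f_{\rho_C}+\frac{c_C^2}{2}\sum_{i,j\in C}Y_{ij}f_if_j .$$

No other term has a pole at an eigenvalue $\lambda$ of $J_C$. Since $\theta(\lambda)\neq0$, the map $x\mapsto\theta(\lambda)x^\top+x\theta(\lambda)^\top$ is injective. Hence $\zeta$ has no pole at $\lambda$. It follows that $q$ has at most a simple pole there, and that

$$(\operatorname{Res}_\lambda q)\,\theta(\lambda)+c_C\psi_\lambda(\rho_C)\sum_{\substack{ij\text{ link}\\ i\in C}}Y_{ij}\psi_\lambda(i)\varphi_j(\lambda)=0 .$$

After division by $c_C\psi_\lambda(\rho_C)$, these equations for all $(C,\lambda)$ form a linear relation between the feed and link vectors. Thus $Y$ vanishes on the links, and each $q$ has no poles. As $q$ is strictly proper, $q=0$. By Lemma 5, $Y$ vanishes on the trees and the feed edges. Finally, $Y[V_0]=0$ by the choice of $X_0$. ∎

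The next lemma deals with links that end in $V_0$.

**Lemma 7.** *Fix a tree $C$ and a nondegenerate $J_C$. Let $i_1j_1,\dots,i_mj_m$ be the links from $C$ to $V_0$, where $m\leq|C|$ and the nodes $j_1,\dots,j_m\in V_0$ are distinct. Suppose that $G_0$ has two disjoint connected subgraphs, one containing $r_C$ and a port $w$, and the other containing $j_1,\dots,j_m$ and a port $w'$. Then, for almost all $X_0$, the feed vectors of $C$ and these $m$ link vectors are linearly independent.*

*Proof.* The vectors are rational in $X_0$, so one example suffices. Give nonzero edge weights only to spanning trees of the two subgraphs. Then $\varphi_{r_C}(\lambda)$ has a zero entry at $w'$ and, for almost all such weights, a nonzero entry at $w$. It remains to make the $w'$-entries of the link vectors independent.

Root the second tree at $w'$. By (3), it suffices to consider the $|C|\times m$ matrix with entries

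$$\psi_\lambda(i_p)\prod_{u\in[w',j_p]}\frac1{\lambda-d_u}.$$

We show by induction on $m$ that it has rank $m$ for almost all $d$. Number the links so that $j_m$ is not an ancestor of another $j_p$. The first $m-1$ columns are independent and do not involve $d_{j_m}$. As $d_{j_m}$ varies, the last column spans $\mathbb R^{|C|}$, because its entries have distinct poles. Hence it leaves the span of the other columns. ∎

### B. A coloring condition

Let $|W|=k\geq2$ and $\nu:=32k^2+1$. Consider a partition of $V$ into *cells*. Let $\Gamma$ be the graph on the cells in which two cells are adjacent if an edge of $H$ joins them. A *backbone* is a set of cells that is connected in $\Gamma$ and contains a neighbor of every cell.

**Definition 3.** The partition is *admissible* if there are integers $D\geq L\geq8k$ such that the following conditions hold.

1. Each cell has between $L$ and $D$ nodes and induces the same tree in $G$ and in $H$. Any two cells are joined by at most one edge of $H$, and $\Gamma$ has maximum degree at most $D$.
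2. The ports lie in cells $C_w$, $w\in W$, at pairwise distance at least three in $\Gamma$.
3. There are $(k+2)\nu$ disjoint backbones that avoid the cells $C_w$, each covering at least $\nu D^6$ nodes. Together with the cells $C_w$ they form the *core*. The other cells are called *outer*.
4. No core cell lies in a triangle of $\Gamma$ or meets an edge of $H$ that is not in $G$. Every cell has at most $L/(16k)$ neighbors in the core.
5. The outer cells are colored with $0,\dots,\nu-1$ so that each outer cell $C$ has at most $(2k-\frac52)|C|/\nu$ neighbors of each color.

Any set of cells that contains two disjoint backbones is 2-connected in $\Gamma$, since deleting one cell leaves one of them intact.

**Lemma 8.** *The graph $G_0$ induced by the core of an admissible partition is independent.*

*Proof.* We use only two ports, $w$ and $w'$. Add the auxiliary edge $C_wC_{w'}$ to $\Gamma$. We grow a set $\mathcal U$ of core cells whose nodes induce an independent subgraph of $G$. By Lemma 5 we can start with $\{C_w,C_{w'}\}$. After each step, $\mathcal U$ will be 2-connected in $\Gamma$ with the auxiliary edge.

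If a core cell outside $\mathcal U$ has at least two neighbors in $\mathcal U$, let $C$ be that cell. Otherwise, take a shortest path of core cells outside $\mathcal U$ whose ends are adjacent to different cells of $\mathcal U$. Such a path exists because the core is 2-connected. By minimality it is induced, and only its ends have neighbors in $\mathcal U$. Let $C$ be the union of its cells. In both cases $C$ is an induced tree. It sends between $2$ and $|C|$ edges to $\mathcal U$, all to different cells.

By the $st$-numbering theorem [16], $\mathcal U$ can be ordered from $C_w$ to $C_{w'}$ so that every other cell has an earlier and a later neighbor. Let the feed edge of $C$ be the edge to its first neighbor in this order. The cells up to that neighbor, and the cells after it, give the two subgraphs of Lemma 7. By Lemmas 6 and 7, adding $C$ preserves independence. We continue until $\mathcal U$ is the whole core. ∎

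The outer cells cannot be added one at a time in this way. The last of them would have to account for all of its links, which can be almost twice as many as its modes allow. We therefore add them simultaneously.

**Theorem 9.** *If there is an admissible partition, then $H$ is independent over $G$.*

*Proof.* We apply Lemma 6 to the core and the outer cells. By Lemma 8, we only need independent feed and link vectors.

Name the backbones $A_a$, $B_a$ and $F_{a,w}$, where $a$ is a color and $w\in W$. Put $U_a:=A_a\cup B_a$. We use the same symbols for the corresponding node sets. Write $a\to b$ if $b-a\in\{1,\dots,(\nu-1)/2\}$ modulo $\nu$. For $a\neq b$, exactly one of $a\to b$ and $b\to a$ holds.

*Step 1: feed edges.* Let $C$ have color $a$. By condition 2, some $C_w$ is not adjacent to $C$. Take a shortest path in $\Gamma$ from $C_w$, through $A_a$, to a neighbor of $C$. Let the edge from its last cell to $C$ be the feed edge, so that $r_C\in U_a$. The remaining core cells are connected through $B_a$ and include another port. Hence Lemma 7 applies to $C$. By condition 4, adjacent outer cells are fed from different cells.

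*Step 2: spectra.* Put $\Sigma_a:=\{aD^6+1,\dots,(a+1)D^6\}$, and let $\Sigma$ be the union of these sets. By Lemma 1, choose a nondegenerate $J_C^0$ with spectrum $\{1,\dots,|C|\}$. For a cell of color $a$ we will take

$$J_C=J_C^0+z_CI,\qquad z_C\in\{aD^6+pD:\ p=0,\dots,D^5-1\}.$$

Its spectrum lies in $\Sigma_a$, and different shifts give disjoint spectra. The shifts are chosen in Step 5.

*Step 3: filters.* On $F_{b,w}$, choose a nondegenerate matrix whose spectrum meets $\Sigma$ exactly in

$$\Pi_b:=\Sigma_b\cup\bigcup_{a\to b}\Sigma_a ,$$

and subtract $tI$, where $t>0$ is small. This is possible by Lemma 1 and condition 3. At $\lambda\in\Sigma$, every entry of the resolvent of this block is $\kappa/t+O(1)$, where $\kappa\neq0$ if and only if $\lambda\in\Pi_b$.

Choose one edge from $C_w$ to $F_{b,w}$ and give it weight $t^2\beta_{b,w}$. Choose one edge from $F_{b,w}$ to a node $x_{b,w}\in U_b$ and give it weight $t^2$. For two fixed ports $w_1,w_2$, we take $x_{b,w_1}\in A_b$ and $x_{b,w_2}\in B_b$. All other edges between the blocks $C_w$, $F_{b,w}$ and $U_b$ get weight zero.

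On the blocks $C_w$ and $U_b$, choose fixed matrices whose resolvents exist and have no zero entries at every $\lambda\in\Sigma$. On $U_b$ we also require that the resolvent minor with rows $x_{b,w_1},x_{b,w_2}$ and columns $r,r'$ is nonzero whenever $r$ and $r'$ lie in different cells. Each single requirement is met by a matrix whose edge weights are supported on one path or on two disjoint paths. These paths exist because $U_b$ is 2-connected in $\Gamma$. Thus almost all matrices meet all requirements.

Call the resulting core matrix $X_0(t)$, and expand its resolvent in the couplings between blocks. For the entry from $w$ to $r\in U_b$, the first nonzero term passes through $C_w$, $F_{b,w}$ and $U_b$. The later terms contain at least four couplings and sum to $O(t^6)$. Therefore

$$\varphi_r(\lambda)=t^3\theta_r(\lambda)+O(t^4)\qquad(r\in U_b,\ \lambda\in\Sigma). \tag{4}$$

If $\lambda\notin\Pi_b$, then $\theta_r(\lambda)=0$. If $\lambda\in\Pi_b$, the $w$-entry of $\theta_r(\lambda)$ is $\beta_{b,w}$ times a nonzero number. For almost all $\beta$, which we now fix, the following hold for every $\lambda\in\Sigma_a$.

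- (i) If $r,r'\in U_a$ lie in different cells, then $\theta_r(\lambda)$ and $\theta_{r'}(\lambda)$ are independent.
- (ii) Up to $k$ vectors $\theta_r(\lambda)$ are independent if their nodes $r$ lie in distinct sets $U_b$, each with $b=a$ or $a\to b$.

Here (i) follows from the condition on the minors, and (ii) from the freedom in $\beta$.

For each $t$, we perturb $X_0(t)$ so slightly that (4) remains valid, and so that the conclusion of Lemma 7 holds for every outer cell and every possible shift. Let $m_C\leq L/(16k)$ be the number of links from $C$ to the core. Their vectors and the feed vectors of $C$ span a subspace of $(\mathbb R^k)^{|C|}$ of dimension $|C|+m_C$. By compactness of the Grassmannian, there is a sequence $t\to0$ along which all these finitely many subspaces converge. Denote the limit by $\mathcal L_C$. It depends on $z_C$, but on no other shift.

*Step 4: each link is charged to one cell.* Suppose that adjacent outer cells have different shifts. Choose distinct $\gamma_C\in(0,1)$ and put $c_C=t^{\gamma_C}$. Consider a link $ij$ between outer cells $C\ni i$ and $C'\ni j$, of colors $a$ and $b$. We *charge* it to $C$ if $a\to b$, or if $a=b$ and $\gamma_C>\gamma_{C'}$. Every such link is charged to exactly one cell.

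Divide the vector of a link charged to $C$ by $t^{3+\gamma_{C'}}$. By (4), its blocks at $C'$ are $O(t^{1+\gamma_C-\gamma_{C'}})$ if $a\to b$, and $O(t^{\gamma_C-\gamma_{C'}})$ if $a=b$. In both cases they tend to zero. Its blocks at $C$ tend to

$$\Big(\psi_\lambda(i)\,f_j^0(\lambda-z_{C'})\,\theta_{r_{C'}}(\lambda)\Big)_\lambda , \tag{5}$$

where $f_j^0$ is computed from $J^0_{C'}$.

The limit thus decouples over the cells. It suffices to choose the shifts so that, for each $C$, the vectors (5) of the links charged to $C$ are independent modulo $\mathcal L_C$. The feed and link vectors are then independent for small $t$ in our sequence.

*Step 5: choice of the shifts.* Fix $C$ and $z_C$, put $\ell=|C|$, and regard the shifts of the neighbors as real variables. By condition 1, each vector (5) depends on its own variable $z_{C'}$.

The functions $z\mapsto f_j^0(\lambda-z)$ are linearly independent. Indeed, for the largest $\lambda$ in a relation, the pole at $z=\lambda-1$ cannot cancel. Hence, as $z_{C'}$ varies, the span of (5) contains every vector with a single nonzero block $\theta_{r_{C'}}(\lambda)$.

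We select one such vector for each link so that the selection is independent modulo $\mathcal L_C$. The space $\mathcal L_C$ contains the $\ell$ vectors with a single block $\theta_{r_C}(\lambda)$, so we work in

$$\bigoplus_\lambda\ \mathbb R^k/\langle\theta_{r_C}(\lambda)\rangle .$$

The image of $\mathcal L_C$ has dimension $m_C$, and therefore projects injectively onto some $m_C$ summands. Reserve these.

By condition 5, at most $\ell/(16k)$ links lead to any one color. Give each link to the color of $C$ a summand of its own. Its vector there is nonzero by (i).

The other links charged to $C$ number at most $(k-\frac54)\ell$. List them by color and deal them cyclically to $\lceil(1-\frac1{4k})\ell\rceil$ further summands. Each summand receives at most $k-1$ links, all of different colors. Their vectors are independent by (ii). Since $\ell\geq8k$, the number of summands used is at most

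$$\frac{\ell}{16k}+\frac{\ell}{16k}+\Big(1-\frac1{4k}\Big)\ell+1\leq\ell .$$

So the selection exists.

By multilinearity, some maximal minor of the vectors (5), taken modulo $\mathcal L_C$, is a nonzero rational function of the neighboring shifts. The entries of (5) have simple poles, which lie at the integers $z_{C'}$ with $|z_{C'}-z_C|<D$. Clearing denominators gives a nonzero polynomial of total degree at most $2D^2$.

Now choose all shifts independently and uniformly. Call $C$ *bad* if this polynomial vanishes or if a neighbor has the same shift. Conditioning on $z_C$ and using the Schwartz–Zippel bound, we find that $C$ is bad with probability at most $(2D^2+D)/D^5\leq3/D^3$. This event is independent of those of the cells at distance more than two from $C$, that is, of all but at most $D^2$ others. As $D\geq16$, the local lemma gives shifts for which no cell is bad. ∎

### C. Expanders

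For a node $v$, let $G_v$ be the graph obtained from $G-v$ by joining all neighbors of $v$ to each other. The second part of the next lemma will be used in Section V.

**Lemma 10.** *Let $\Delta\geq3$, $h>0$ and $k=\lfloor\Delta/2\rfloor+1$. Take $L$ sufficiently large in terms of $\Delta$ and $h$, and then $g$ sufficiently large. Let $G$ be an $h$-expander with degrees between $3$ and $\Delta$, and let $(G,W)$ be $g$-sparse with $|W|=k$. Call a cycle short if its length is at most $3\Delta L+1$. Let $Z$ be the set of nodes on short cycles, and let $Z^+$ consist of $Z$ and its neighbors. Then:*

*(a) $G$ is independent.*

*(b) If $v\notin Z^+$ has distance more than $\Delta L$ from $W$, then $G_v$ is independent over $G-v$.*

*Proof.* We prove (b) by constructing an admissible partition for $H=G_v$ over $G-v$, with $D=\Delta^2L$. The proof of (a) is the same with all references to $v$ omitted.

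*Cells.* Let $G^*$ be obtained from $G-v$ by deleting all edges of short cycles. We claim that each component $A$ of $G^*$ has at least $L$ nodes. Otherwise $A$ is a tree, and since all degrees are at least three, it contains at least $|A|+2$ ends of deleted edges. By sparsity, $A$ contains at most one node of $Z$, and that node lies on only one short cycle. As $v\notin Z$, the set $A$ contains at most one neighbor of $v$. So there are at most three such ends, and $A$ is a single node of $Z$ adjacent to $v$. This contradicts $v\notin Z^+$.

Split the components of $G^*$ into connected cells of between $L$ and $\Delta L$ nodes. A cycle of $H$ of length at most $3\Delta L$ is either a short cycle of $G$ or consists of added edges, since otherwise part of it would form a short cycle with $v$. In neither case does it contain an edge of $G^*$. Hence the cells are induced trees, and two cells are joined by at most one edge. Moreover, every triangle of $\Gamma$ comes from a triangle of $H$.

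Since $\Delta\leq2k-1$, the degree of a cell $C$ in $\Gamma$ is at most

$$(\Delta-2)|C|+\Delta+2\leq(2k-3)|C|+\Delta+2. \tag{6}$$

The left-hand side is at most $D$, so condition 1 holds. Condition 2 follows from sparsity and the distance from $v$ to $W$.

Call a cell *excluded* if it contains a port, a neighbor of $v$, or a node of a triangle of $G$. By sparsity, each cell has at most $\Delta+4$ excluded neighbors, and the port cells contain no nodes of the last two kinds. The first part of condition 4 will hold if the backbones avoid the excluded cells.

Deleting $v$ removes at most $\Delta$ edges from any cut. Hence $\Gamma$ is an $(hL/2)$-expander once $hL\geq2\Delta$.

*Backbones.* Put $m=(k+2)\nu$ and $\varepsilon=\min\{h/4,1/(16k)\}$. Independently place each non-excluded cell in at most one of the sets $S_1,\dots,S_m$, each being chosen with probability $\varepsilon/(4m\Delta^2)$. We want every cell to have at least three neighbors in each $S_p$, and at most $\varepsilon L/2$ neighbors in their union.

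All degrees in $\Gamma$ lie between $hL/2$ and $D$. By Chernoff's bound, a given cell fails with probability $e^{-\Omega(L)}$. Each failure depends on at most $D^2$ others, so the local lemma provides such sets.

Every component of $S_p$ has minimum degree at least three in $\Gamma$. Its nodes therefore span more edges of $G$ than their number. By sparsity, it covers more than $g\geq\nu D^6$ nodes.

We now connect the sets $S_p$ one after another. Delete from $\Gamma$ the excluded cells and all current sets other than $S_p$. Each cell loses at most $\varepsilon L$ neighbors, as we check below, so an $(hL/4)$-expander remains. Assign each of its cells to a component of $S_p$ that contains it or is adjacent to it, and contract the resulting classes. Every class has more than $g/(\Delta L)$ cells. If there is more than one class, every cut of the contracted multigraph thus has at least $hg/(4\Delta)$ edges.

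Let two edges conflict if they have ends at distance at most two in $\Gamma$. Each edge has at most $6D^3$ conflicts. For large $g$, Lemma 2 gives a spanning tree without conflicts. Adding the ends of its edges to $S_p$ makes $S_p$ a backbone, and gives each cell at most two new neighbors in $S_p$.

Throughout this process, a cell has at most $\varepsilon L/2+2m+\Delta+4\leq\varepsilon L$ neighbors that are excluded or lie in one of the sets. This justifies the bound used above and establishes conditions 3 and 4.

*Colors.* Color the outer cells uniformly at random. By (6) and Chernoff's bound, condition 5 fails at a given cell with probability $e^{-\Omega(L)}$. The local lemma gives a coloring that satisfies it everywhere. Theorem 9 completes the proof. ∎

We can now state our main result.

**Theorem 11.** *For every $\Delta\geq3$ and $h>0$ there is a $g$ with the following property. Let $G$ be an $h$-expander with degrees between $3$ and $\Delta$. Suppose that $V_I\cap V_O\neq\emptyset$ and that $(G,V_I\cup V_O)$ is $g$-sparse. If*

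$$|V_I\cup V_O|\geq\lfloor\Delta/2\rfloor+1,$$

*then $(G;V_I;V_O)$ is generically locally identifiable. If $G$ is $\Delta$-regular, this inequality is also necessary.*

*Proof.* Apply Lemma 10(a) to $\lfloor\Delta/2\rfloor+1$ of the ports. Sufficiency then follows from Observation 1 and Lemma 3. Necessity is Lemma 4. ∎

**Example 1.** The number of ports alone does not ensure identifiability, because there are both local and global obstructions. Suppose that two adjacent nodes outside $W$ have the same other neighbors. A small rotation in their coordinate plane then changes $X$, but preserves $\mathcal Q_p(G)$ and the transfer matrix. Suppose instead that a single edge separates a connected subgraph containing a cycle from all ports. This subgraph is seen through only one of its nodes, so it has a continuum of equivalent weights by Lemma 4 with $k=1$.

## V. Identifiability of the weights and the graph

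In this section we show that one more port removes the finite ambiguity, even if the graph is not known.

Consider the map (2). Call a node $v$ *anchored* if $Q(X')e_v$ is constant and equal to $\pm e_{\bar v}$ for some node $\bar v$. All ports are anchored. The following lemma plays the role of the color-change rule in zero forcing, but it reaches all neighbors of a node at once.

**Lemma 12.** *In the setting of Lemma 3, let $v$ be an anchored node that lies in no triangle. Suppose that the following holds for every generic $X\in\mathcal S(G)$:*

(∗) *If $K$ is skew-symmetric, $Ke_a=0$ for all anchored $a$, and $(KX-XK)[V\setminus\{v\}]\in\mathcal S(G_v)$, then $K=0$.*

*Then all neighbors of $v$ are anchored. Moreover, (∗) holds if $G_v$ is independent over $G-v$ for some subset of $W\setminus\{v\}$.*

*Proof.* Differentiate (2) at any generic point of its domain, which we again call $X$. For every $\bar Y\in\mathcal S(\bar G)$ there is a $Y\in\mathcal S(G)$ with

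$$Q^\top\bar YQ=Y+KX-XK, \tag{7}$$

where $K=Q^\top dQ(Y)$. This matrix is skew-symmetric, and $Ke_a=0$ for every anchored $a$.

Let $j$ be a neighbor of $\bar v$ in $\bar G$, and put $q=Q^\top e_j$. First take $\bar Y=e_{\bar v}e_j^\top+e_je_{\bar v}^\top$. The left-hand side of (7) is $\pm(e_vq^\top+qe_v^\top)$, whose principal submatrix on $V\setminus\{v\}$ is zero. By (∗), $K=0$. Since $q\perp e_v$, it follows that $q$ is supported on the neighbors of $v$.

Next take $\bar Y=e_je_j^\top$. The left-hand side is $qq^\top$, whose submatrix lies in $\mathcal S(G_v)$. Again $K=0$, so $qq^\top\in\mathcal S(G)$. As $v$ lies in no triangle, $q$ has a single nonzero entry.

This holds at all generic points, so $q$ is constant by continuity. Finally, $Xe_v=\pm Q^\top\bar Xe_{\bar v}$ is a combination of $e_v$ and these vectors $q$. Hence every neighbor of $v$ occurs among them and is anchored.

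For the last statement, let $\tilde K$ and $\tilde X$ be the submatrices on $V\setminus\{v\}$, and let $\tilde P$ select the given ports. Since $Ke_v=0$, the matrix in (∗) is $\tilde Y=\tilde K\tilde X-\tilde X\tilde K$. With $R=(sI-\tilde X)^{-1}$ we have

$$\tilde P^\top R\tilde YR\tilde P=\tilde P^\top(\tilde KR-R\tilde K)\tilde P=0.$$

Independence gives $\tilde Y=0$. So $\tilde K$ commutes with a symmetric matrix with simple eigenvalues. It is therefore symmetric, and hence zero. ∎

**Theorem 13.** *For every $\Delta\geq3$ and $h>0$ there is a $g$ with the following property. Let $G$ be an $h$-expander with degrees between $3$ and $\Delta$. Suppose that $V_I\cap V_O\neq\emptyset$, that $(G,V_I\cup V_O)$ is $g$-sparse, and that*

$$|V_I\cup V_O|\geq\lfloor\Delta/2\rfloor+2 .$$

*Let $X\in\mathcal Q_p(G)$ be generic, and let $\bar G$ be any graph on $V$ with at most $|E|$ edges. If $\bar X\in\mathcal Q_p(\bar G)$ has the same transfer matrix as $X$, then $\bar X=QXQ^\top$ for a permutation matrix $Q$ that fixes the ports. In particular, $(G;V_I;V_O)$ is generically identifiable if no nontrivial automorphism of $G$ fixes all ports.*

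*Proof.* Take $L$, $g$, $Z$ and $Z^+$ as in Lemma 10. Observation 1 and Lemmas 3 and 10(a) provide the map (2). We show that every node is anchored.

We first claim that $G-Z^+$ is connected. By sparsity, a connected set of at most $\Delta L$ nodes outside $Z^+$ sends at most one edge to $Z^+$. Suppose that $G-Z^+$ has a component $A$ with $|A|\leq n/2$. If $|A|<L$, then $A$ is a tree and sends at least three edges to $Z^+$, which is impossible. If $|A|\geq L$, splitting $A$ gives $|\partial A|\leq|A|/L<h|A|$, which is also impossible. This proves the claim.

By sparsity, the ports lie outside $Z^+$, and at most one port is within distance $\Delta L$ of any given node. For $v\notin Z^+$, we can therefore apply Lemma 10(b) to $\lfloor\Delta/2\rfloor+1$ ports that are farther from $v$. By Lemma 12 and connectivity, all nodes outside $Z^+$ and all their neighbors are anchored. Each node of $Z^+\setminus Z$ has exactly one neighbor in $Z^+$, again by sparsity, so it has a neighbor outside $Z^+$. Thus all nodes outside $Z$ are anchored.

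Now let $x\in Z$. By sparsity, it has a neighbor $v\notin Z$. We verify (∗) at $v$ directly. The matrix $K$ is supported on $Z\times Z$. Every $y\in Z\setminus\{x\}$ has a neighbor $u\notin Z$. This node $u$ is neither equal nor adjacent to $v$, and $y$ is its only neighbor in $Z$. Hence

$$(KX-XK)e_u=X_{yu}Ke_y ,$$

and this vector vanishes on $Z\setminus\{y\}$ by the hypothesis of (∗). As $K_{yy}=0$, we obtain $Ke_y=0$. Only the column of $x$ remains, so $K=0$ by skew-symmetry. By Lemma 12, $x$ is anchored.

Consequently $Q$ is a signed permutation matrix that fixes the ports. The edge weights of $X$ and $\bar X$ are positive and $G$ is connected, so all signs are positive. ∎

The two theorems answer Problem 1.

**Corollary 14.** *Fix $d\geq3$, put $k=\lfloor d/2\rfloor+1$, and let $G$ be a uniformly random $d$-regular graph on $\{1,\dots,n\}$. With probability tending to one as $n\to\infty$ with $dn$ even, the following hold.*

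*(a) No triple $(G;V_I;V_O)$ with fewer than $k$ ports is generically locally identifiable.*

*(b) The triple $(G;\{1\};\{1,\dots,k\})$ is generically locally identifiable.*

*(c) The triple $(G;\{1\};\{1,\dots,k+1\})$ is generically identifiable, and the conclusion of Theorem 13 holds for it.*

*Proof.* With probability tending to one, $G$ is an $h$-expander for some $h=h(d)>0$ [17] and has no nontrivial automorphism [18]. Let $W=\{1,\dots,k+1\}$. The expected number of copies of a fixed graph with $a$ nodes and $b$ edges, with $p$ of its nodes in $W$, is $O(n^{a-b-p})$ [18]. This tends to zero if $b+p>a$. Hence $(G,W)$ is $g$-sparse with probability tending to one, for every fixed $g$. Now apply Lemma 4 and Theorems 11 and 13. ∎

**Example 2.** Consider almost any large $5$-regular graph, with generic weights. Exciting one node and measuring it together with two others leaves finitely many state matrices. A fourth measured node determines all $7n/2$ free entries. No choice of two ports is enough, and every zero forcing set has order $n$ nodes.

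**Remark 1.** The results extend to the higher-order networks of [1, Section V]. In the notation used there, these have state matrix $I\otimes A+X\otimes EK$, input matrix $M\otimes B$ and output matrix $N\otimes C$, with known node dynamics. If $C(EK)^jB\neq0$ for all $j$, the proof of [1, Theorem 4] shows that their transfer matrix determines $N(sI-X)^{-1}M$. The sufficient conditions of Theorems 11 and 13 then apply without change.

## VI. Conclusions

We have studied the number of nodes needed to identify an undirected network with generic weights. On locally tree-like expanders with degrees between $3$ and $\Delta$, a single actuator and $\lfloor\Delta/2\rfloor+1$ well-separated sensors, one of them at the actuator, leave finitely many state matrices. For regular graphs this matches the parameter count exactly. One more sensor determines the weights and the graph up to relabeling, among networks of the same order with no more edges. On these graphs, passing from all weights to almost all weights thus replaces the linear number of nodes required by zero forcing with a constant.

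Our results concern exact transfer matrices. They give neither an efficient reconstruction algorithm nor a bound on the sensitivity to noise, and the constant $g$ is large. We do not know whether the additional port in Theorem 13 is necessary, or whether a bounded number of ports suffices on these graphs for all positive weights.
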